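\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rest}{\mathcal{R}_{\mathrm{est}}}
\newcommand{\Rexc}{\mathcal{R}_{\mathrm{exc}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{The Minimax Rate of Representative Domain Adaptation\\ with Many Small Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study domain adaptation from $K$ sources with $n$ samples each and a target with $N_T$ samples. An unknown set of sources, forming a fixed fraction $\alpha\le 1/2$, lies within $\Delta$ of the target in the integral probability metric. The other source distributions are arbitrary. For every class of VC dimension $d$, we prove that once $K\ge \ee^{O(n)}d$, the minimax excess risk has the exact order
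\[
\min\Big\{\sqrt{d/N_T},\ \ \Delta+N_T^{-1/2}+n^{-1/2}N_T^{-1/4}+n^{-3/2}\Big\}.
\]
A weighted empirical risk with data-driven weights attains this rate. It follows that there is a threshold at $\epsilon^{-2/3}$ samples per source. Above it, accuracy $\epsilon$ is possible with a target sample whose size does not depend on $d$. Below it, no number of sources improves on the order of the target-only sample complexity, even if $99\%$ of the sources equal the target. We also show that exponentially many sources are necessary to reach $n^{-3/2}$. The upper bound rests on a new dimension-free inequality for nonnegative polynomials of a distribution, and the lower bound on a rational extrapolation of Dirichlet priors.
\end{abstract}

\section{Introduction}

A generalization bound compares an empirical risk with the expected risk under the test distribution. For $N_T$ samples from that distribution and a class of VC dimension $d$, the worst-case gap has order $\sqrt{d/N_T}$. Domain adaptation tries to move the dependence on $d$ from scarce target data to plentiful source data \cite{Crammer,BenDavid}.

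Zhang, Zhang, Fan and Ye \cite{Zhang} considered \emph{representative domain adaptation}, in which the learner minimizes a convex combination of the empirical risks of several sources and one target. Their bounds consist of a sampling term and a weighted sum of integral probability metrics between the sources and the target. Good weights therefore depend on these metrics, which are unknown. When each source is small, its distance to the target cannot be estimated with any accuracy.

This paper determines how well the weights can nevertheless be chosen when there are many small sources, and shows that no other use of the data does better.

\subsection{Overview of Main Results}

Let each source provide $n$ samples, and let a fraction $\alpha$ of the sources lie within $\Delta$ of the target. Put
\begin{equation}\label{eq:rho}
\rho:=\frac{1}{N_T^{1/2}}+\frac{1}{n^{1/2}N_T^{1/4}}+\frac{1}{n^{3/2}}.
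\end{equation}
We prove three results.

\begin{enumerate}
\item[(i)] Given enough sources, there are data-driven weights whose empirical risk is uniformly within $O((\Delta+\rho)/\alpha)$ of the target risk (Theorem \ref{thm:upper}). This error involves neither $d$ nor $K$.
\item[(ii)] For every class and any number of sources, no learner improves on the order of $\min\{\sqrt{d/N_T},\Delta+\rho\}$ when $\alpha\le1/2$ (Theorem \ref{thm:lower}). For fixed $\alpha$ the two bounds match, with no logarithmic gap.
\item[(iii)] The number of sources used in (i), which is exponential in $n$ and linear in $d$, is necessary for the rate $n^{-3/2}$, up to the base of the exponential (Theorem \ref{thm:K}).
\end{enumerate}

One might expect the limit to be $n^{-1/2}$, the accuracy with which a single source can be tested. A second guess is $n^{-1}$, the accuracy with which $n$ tosses per coin determine a population of coin biases \cite{Tian}. The true limit $n^{-3/2}$ is smaller than both. It is reached with $N_T=n^4$ target samples, however large $d$ is.

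\subsection{Organization of the Paper}

Section \ref{sec:setup} defines the problem. Section \ref{sec:poly} states the polynomial inequality, and Section \ref{sec:weights} builds the weights from it. Section \ref{sec:bounds} gives the minimax bounds, and Section \ref{sec:asym} draws their consequences. Sections \ref{sec:prior} and \ref{sec:concl} discuss earlier work and open questions. Appendix \ref{app:tools} states the auxiliary results, and Appendix \ref{app:proofs} contains the proofs.

\section{Problem Setup}\label{sec:setup}

Let $\mathcal G$ be a class of classifiers $\mathcal X\to\{-1,1\}$ of VC dimension $1\le d<\infty$. We take it countable to avoid questions of measurability. Let $\cF$ be its zero-one loss class on $\mathcal Z=\mathcal X\times\{-1,1\}$, which also has VC dimension $d$. We write $Pf=\int f\,dP$, and $P^n$ for the $n$-fold product of $P$. The integral probability metric is
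\[
D_{\cF}(S,T):=\sup_{f\in\cF}|Sf-Tf|.
\]

The learner receives $n$ i.i.d.\ samples, called a \emph{batch}, from each of the source distributions $S_1,\dots,S_K$, and $N_T$ i.i.d.\ samples from the target $T$. All samples are independent. Let $\widehat S_k$ and $\widehat T$ be the empirical distributions. As in \cite{Zhang}, for $\tau\in[0,1]$ and a probability vector ${\bf w}$ we set
\[
\E^\tau_{\bf w}f:=\tau\,\widehat Tf+(1-\tau)\sum_{k=1}^Kw_k\,\widehat S_kf .
\]

\begin{definition}
Let $\Delta\in[0,1]$, and let $\alpha\in(0,1)$ be such that $\alpha K$ is an integer. The model $\mathcal P(\alpha,\Delta)$ consists of all $(S_1,\dots,S_K,T)$ such that $D_{\cF}(S_k,T)\le\Delta$ for at least $\alpha K$ indices $k$. These sources are called \emph{relevant}.
\end{definition}

Relevant sources need not equal one another or be close in total variation. We study two minimax risks:
\[
\Rest:=\inf_{\widehat v}\sup_{\mathcal P(\alpha,\Delta)}\E\sup_{f\in\cF}|\widehat v(f)-Tf|,
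\qquad
\Rexc:=\inf_{\widehat g}\sup_{\mathcal P(\alpha,\Delta)}\E\Big[\mathrm{er}_T(\widehat g)-\inf_{g\in\mathcal G}\mathrm{er}_T(g)\Big].
\]
Here $\mathrm{er}_T$ is the target error probability, and $\widehat g$ need not belong to $\mathcal G$. Approximately minimizing $\widehat v$ over $\cF$ shows that $\Rexc\le2\Rest$. It therefore suffices to bound $\Rest$ from above and $\Rexc$ from below. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Polynomial Certificates}\label{sec:poly}

Many batches reveal the mixture $K^{-1}\sum_kS_k^n$. Equivalently, they reveal $K^{-1}\sum_kQ(S_k)$ for each polynomial $Q$ of degree at most $n$. If $Q$ is nonnegative on distributions, a bound on this average certifies a bound on the average over the relevant sources. The following theorem supplies the polynomials that we use.

For $x\in\mathbb R^L$, let $\|x\|_p:=(L^{-1}\sum_i|x_i|^p)^{1/p}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_2$. For a distribution $P$ on $\Omega:=\{-1,0,1\}^L$, let $t(P)\in\mathbb R^L$ be its mean.

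\begin{theorem}\label{thm:poly}
Let $L,m,r$ be positive integers and let $C_0=3536$. There are polynomials $Q_1,\dots,Q_L$ of degree at most $2(m+r)$ in the variables $(P(x))_{x\in\Omega}$ such that, for every distribution $P$ and every $i$,
\begin{equation}\label{eq:Qsum}
Q_i(P)\ge0,\qquad \frac1L\sum_{j=1}^LQ_j(P)\le C_0,
\end{equation}
and
\begin{equation}\label{eq:Qmain}
|t_i(P)|\le\sqrt{Q_i(P)}\,\Big(\frac1{m\sqrt r}+\|t(P)\|_{r+1}\Big).
\end{equation}
Permuting the coordinates of $\Omega$ permutes the $Q_i$ in the same way. Moreover, if $n\ge2(m+r)$, then $Q_1(P)=P^n\Psi$ for a function $\Psi:\Omega^n\to\mathbb R$ with $|\Psi|\le(2\ee)^nC_0L$.
\end{theorem}

Thus $Q_i$ must be large when the $i$-th mean stands out from the others by much more than $1/(m\sqrt r)$. The factor $\sqrt r$ comes from summing $r$ nearly orthogonal residuals, and the factor $m$ comes from a Fej\'er kernel. The two gains multiply, while their degrees add. Taking $m$ and $r$ of order $n$ gives the resolution $n^{-3/2}$.

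\section{Choice of the Weights}\label{sec:weights}

For $n\le3$ we use uniform weights. For $n\ge4$, set
\[
m=\lfloor n/4\rfloor,\qquad r=\min\big\{m,\lceil\sqrt{N_T}/n\rceil\big\},\qquad p=r+1,\qquad L=\lceil120/\alpha\rceil^{p},
\]
and take $\Psi$ from Theorem \ref{thm:poly}.

Let $\cF_0\subset\cF$ contain one representative of each pattern of values on the $Kn$ source samples. Identify $z\in\mathcal Z$ with its loss vector in $\mathcal W:=\{0,1\}^{\cF_0}$, so that the members of $\cF_0$ become the coordinate functions on $\mathcal W$. Let $\widehat M$ be the empirical distribution of the $K$ batches on $\mathcal W^n$. For ${\bf f}=(f_1,\dots,f_L)\in\cF_0^L$ and distributions $M,M'$ on $\mathcal W^n$, define
\[
h_{\bf f}(M,M'):=\iint\Psi\big({\bf f}(z_1)-{\bf f}(z'_1),\dots,{\bf f}(z_n)-{\bf f}(z_n')\big)\,dM({\bf z})\,dM'({\bf z}').
\]

\begin{definition}\label{def:cand}
A tuple $(S_1',\dots,S_K')$ of distributions on $\mathcal W$ is \emph{admissible} if $M'=K^{-1}\sum_k(S'_k)^n$ satisfies
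\[
|h_{\bf f}(M',M'')-h_{\bf f}(\widehat M,M'')|\le1,\qquad|h_{\bf f}(M'',M')-h_{\bf f}(M'',\widehat M)|\le1
\]
for all ${\bf f}\in\cF_0^L$ and all distributions $M''$ on $\mathcal W^n$. A pair $(v,\Delta')\in[0,1]^{\cF_0}\times[0,1]$ is a \emph{candidate} if some admissible tuple has at least $\alpha K$ members with $\max_{f\in\cF_0}|S_k'f-v(f)|\le\Delta'$.
\end{definition}

The weights are computed in three steps.
\begin{enumerate}
\item Choose a distribution $\widehat\pi$ on $\cF_0$ that minimizes $\max_{f\in\cF_0}G(f,\pi)$, where
\[
G(f,\pi):=\E_{f_2,\dots,f_L\sim\pi}\,h_{(f,f_2,\dots,f_L)}(\widehat M,\widehat M)
\]
and $f_2,\dots,f_L$ are independent.
\item Choose a candidate $(\widehat v,\widehat\Delta)$ that minimizes $\Delta'+\|v-\widehat T\|_{L_p(\widehat\pi)}$. Here $\widehat T$ is viewed as the function $f\mapsto\widehat Tf$.
\item Choose $\widehat{\bf w}$ to minimize $\max_{f\in\cF_0}|\E^0_{\bf w}f-\widehat v(f)|$.
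\end{enumerate}
If there is no candidate, we use uniform weights. All minima exist by compactness. The procedure does not need $\Delta$, and the target sample enters only in Step 2.

\section{Minimax Bounds for Representative Domain Adaptation}\label{sec:bounds}

\subsection{Generalization Bound for the Data-Driven Weights}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds throughout $\mathcal P(\alpha,\Delta)$, with $\rho$ as in \eqref{eq:rho}. If $K\ge(C/\alpha)^{3n}d$, then
\[
\E\sup_{f\in\cF}\big|\E^0_{\widehat{\bf w}}f-Tf\big|\le\frac C\alpha(\Delta+\rho).
\]
If $\delta\in(0,1/2)$ and $K\ge(C/\alpha)^{3n}(d+\ln(1/\delta))$, then with probability at least $1-2\delta$,
\[
\sup_{f\in\cF}\big|\E^0_{\widehat{\bf w}}f-Tf\big|\le\frac C\alpha\bigg(\Delta+\rho+\sqrt{\frac{\ln(1/\delta)}{N_T}}\bigg).
\]
\end{theorem}

The proof uses only that $\cF$ is binary and has VC dimension $d$. The resulting bound on $\Rest$ therefore extends to $[0,1]$-valued classes of pseudo-dimension $d$. One attaches an independent uniform variable $U$ to each sample and replaces $f(z)$ by ${\bf 1}\{U<f(z)\}$, which preserves all expectations.

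\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Assume that $\alpha\le1/2$ or that $N_T\ge n^2$. For every class $\mathcal G$ of VC dimension $d$ and every $K$,
\[
\Rexc\ge c\,(1-\alpha)^3\min\big\{\sqrt{d/N_T},\ \Delta+\rho\big\}.
\]
\end{theorem}

The choice $\tau=1$ has expected uniform error at most $C\sqrt{d/N_T}$ \cite{Vaart}. Combining this with the two theorems gives the minimax rate.

\begin{corollary}\label{cor:rate}
Let $\alpha\le1/2$ and $K\ge(C/\alpha)^{3n}d$. Up to factors depending only on $\alpha$,
\[
\Rest\asymp\Rexc\asymp\min\bigg\{\sqrt{\frac d{N_T}},\ \ \Delta+\frac{1}{N_T^{1/2}}+\frac{1}{n^{1/2}N_T^{1/4}}+\frac{1}{n^{3/2}}\bigg\}.
\]
\end{corollary}

\subsection{Lower Bound on the Number of Sources}

\begin{theorem}\label{thm:K}
For every $\alpha\in(0,1)$, every class $\mathcal G$ of VC dimension $d$ and every $K$,
\[
\Rexc\ge c\,(1-\alpha)^3\min\bigg\{\sqrt{\frac d{N_T}},\ \frac1{n\sqrt{\ln(\ee+Kn/d)}}\bigg\}.
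\]
\end{theorem}

Hence, when $\sqrt{d/N_T}$ is much larger than $n^{-3/2}$, an error of order $n^{-3/2}$ requires $K\ge\ee^{\Omega(n)}d$ for large $n$.

\section{Asymptotic Behavior}\label{sec:asym}

In this section $\alpha\le1/2$ is fixed, $\Delta=0$, and $K$ is as in Corollary \ref{cor:rate}.

\subsection{Dimension-Free Convergence}

Let $N_T^*(\epsilon)$ be the least target sample size for which $\Rexc\le\epsilon$. Solving for $N_T$ in Corollary \ref{cor:rate} gives the following dichotomy.

\begin{corollary}\label{cor:threshold}
There are $c_\alpha,C_\alpha>0$ such that, for $\epsilon\le c_\alpha$ and up to factors depending only on $\alpha$,
\[
N_T^*(\epsilon)\asymp
\begin{cases}
d\,\epsilon^{-2}&\text{if } n\le c_\alpha\epsilon^{-2/3},\\[2pt]
\min\{d,\ 1+(n\epsilon)^{-2}\}\,\epsilon^{-2}&\text{if } n\ge C_\alpha\epsilon^{-2/3}.
\end{cases}
\]
\end{corollary}

Increasing $n$ by a constant factor thus lowers the target sample complexity from order $d\epsilon^{-2}$ to $O(\epsilon^{-8/3})$. At this threshold a batch is still too small to be likely to contain a given event of probability $\epsilon$. The first line holds for every fixed $\alpha<1$, by \eqref{eq:lowD} below with $D=d$.

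\subsection{Rate of Convergence}

When $d\ge N_T$, the target sample alone gives no useful guarantee, and the rate has three phases:
\[
\Rexc\asymp
\begin{cases}
N_T^{-1/2}&\text{if } N_T\le n^2,\\
n^{-1/2}N_T^{-1/4}&\text{if } n^2\le N_T\le n^4,\\
n^{-3/2}&\text{if } N_T\ge n^4 .
\end{cases}
\]
In the first phase, all risks in $\cF$ are estimated simultaneously at the rate at which the target sample estimates one of them.

\begin{remark}
It is essential that the irrelevant sources also produce i.i.d.\ samples. In the notation of Appendix \ref{app:tools}, $T_\sigma^n\le\ee^{n\epsilon}P_0^n$. If irrelevant batches could have an arbitrary joint law, then for $\epsilon\le c/n$ they could make the batch law equal to $P_0^n$ for every $\sigma$. The argument of Lemma \ref{lem:assouad} would then give a lower bound of order $\min\{\sqrt{d/N_T},1/n\}$.
\end{remark}

\section{Prior Works}\label{sec:prior}

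The bounds of \cite{Crammer,BenDavid,Zhang} describe fixed weights, or sources whose distances to the target are known. Konstantinov and Lampert \cite{KL} choose weights from empirical discrepancies. The standard uniform error of these estimates has order $\sqrt{d/N_T}+\sqrt{d/n}$. Mansour et al.\ \cite{Mansour} compete with every mixture of the sources at an extra cost of about $\sqrt{K/N_T}$, and show that this cost is necessary for that benchmark. Neither guarantee is informative when both $d$ and $K$ exceed $N_T$. Limits of adaptation are proved under transfer exponents in \cite{HK,HX}, and for parametric estimation in \cite{CM}. Those models differ from ours.

For adversarial batches with a clean majority and no target sample, the optimal error has order $n^{-1/2}$ at a constant corruption rate \cite{QV,JO}. Learning with a small trusted sample was introduced in \cite{CSV}. The closest result in that line is due to Chen, Compton, Kane and Li \cite{CCKL}. They estimate a Gaussian mean to accuracy $\epsilon$ from $O(\epsilon^{-4}\ln^2(1/\alpha))$ trusted points, in any dimension, using a large contaminated sample. Their argument relies on Gaussian isoperimetry and does not involve batches.

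Tian, Kong and Valiant \cite{Tian} use moments to recover a population of coin biases to Wasserstein distance $\Theta(1/n)$ from exponentially many coins. Their multivariate bound depends on the dimension. We take from them the view of batches as unbiased estimators of polynomials. Grouped observations from mixtures with few components are studied in \cite{RSS,VS}, and structured contamination of a Gaussian in \cite{KG}.

Several other ingredients have known precedents. Applying a Chebyshev-type polynomial to a walk that resamples one of $r$ stored points is modelled on the quantum walks of Ambainis \cite{Ambainis} and Szegedy \cite{Szegedy}. The exponent $2/3$ in Corollary \ref{cor:threshold} is the exponent of element distinctness. Extrapolation in an effective support size appears in the collision lower bounds of \cite{AS,Zhandry}. Conditioning on a random subset to control a covariance is related to \cite{Montanari,EM}. The distribution $\widehat\pi$ is a nonlinear analogue of the optimal design of Kiefer and Wolfowitz \cite{KW}. We use no theorem from these papers.

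\section{Conclusion}\label{sec:concl}

For many small sources and a fixed relevant fraction, we have determined the minimax rate of representative domain adaptation in $d$, $n$, $N_T$ and $\Delta$. Weighted empirical risks attain it. A target sample independent of the dimension suffices precisely when the sources have at least order $\epsilon^{-2/3}$ samples each.

Three questions remain open. Our bounds do not give the sharp dependence on $\alpha$. For fewer than exponentially many sources, Theorem \ref{thm:K} has no matching upper bound here. Finally, the procedure of Section \ref{sec:weights} is not computationally efficient.

\appendix

\section{Projection Inequalities and Extrapolation Inequalities}\label{app:tools}

\subsection{Projection Inequalities}

Let $(x^a)_{a\in I}$ be a finite family in $\Omega$. For $A\subset I$, call two coordinates $i,j$ equivalent if $x^a_i=x^a_j$ for all $a\in A$. Let $\Pi_A$ average a vector of $\mathbb R^L$ over each equivalence class. This is an orthogonal projection, and it fixes $x^a$ for every $a\in A$.

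Let $R_{-a}$ be the average of $\mathrm{Id}-\Pi_A$ over all $A\subset I\setminus\{a\}$. Define $R_{-ab}$ in the same way from $I\setminus\{a,b\}$. Both operators lie between $0$ and $\mathrm{Id}$, and neither depends on the omitted vectors.

\begin{lemma}\label{lem:proj}
For every such family and all real numbers $c_a$,
\[
\Big\|\sum_ac_aR_{-a}x^a\Big\|_2^2\le4\sum_ac_a^2,
\qquad
\sum_{a\ne b}c_ac_b\langle x^a,R_{-ab}x^b\rangle\le4\sum_ac_a^2 .
\]
\end{lemma}

The residuals therefore behave like orthogonal vectors, whatever the original vectors are.

\subsection{Extrapolation Inequality}

\begin{lemma}\label{lem:extra}
Let $a\ge0$, let $b_1,\dots,b_J\in[0,a]$, and let $s_*\ge4(1+a)$. There is a signed measure $\lambda$ on $[1,s_*]$ with total variation
\[
\|\lambda\|\le\exp\big(3J\sqrt{(1+a)/s_*}\big)
\]
such that $\Phi(\infty)=\int\Phi\,d\lambda$ whenever $\Phi(s)\prod_j(s+b_j)$ is a real polynomial of degree at most $J$. In particular $\int d\lambda=1$.
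\end{lemma}

We use this lemma to hide the target among the sources. For $b\in[-1,1]^D$, let $P_b(i,y):=(1+yb_i)/(2D)$ on $\{1,\dots,D\}\times\{-1,1\}$. For $\sigma\in\{-1,1\}^D$, let $T_\sigma:=P_{\epsilon\sigma}$.

\begin{theorem}\label{thm:hide}
Let $0<\beta\le1/24$ and $0<\epsilon\le\beta^3/\big(60\,n\sqrt{\min\{D,n\}}\big)$. There are priors $\mu_\sigma$ on distributions such that $\mu_\sigma(\{T_\sigma\})\ge1-3\beta$ and $\int P^n\,d\mu_\sigma(P)$ does not depend on $\sigma$.
\end{theorem}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:proj}}

Let $A$ be a uniformly random subset of $I$, and put $y_A=(\mathrm{Id}-\Pi_A)\sum_ac_ax^a$. Let $\varepsilon_a=-1$ for $a\in A$ and $\varepsilon_a=1$ otherwise. These are independent uniform signs. Since $\mathrm{Id}-\Pi_A$ annihilates $x^a$ for $a\in A$, we have $y_A=(\mathrm{Id}-\Pi_A)\sum_a\varepsilon_ac_ax^a$. Hence
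\[
\E\|y_A\|_2^2\le\E\Big\|\sum_a\varepsilon_ac_ax^a\Big\|_2^2\le\sum_ac_a^2 .
\]
Only the indices outside $A$ contribute to $y_A$, so
\[
\E y_A=\frac12\sum_ac_aR_{-a}x^a,\qquad
\E\|y_A\|_2^2=\frac14\sum_{a\ne b}c_ac_b\langle x^a,R_{-ab}x^b\rangle+\frac12\sum_ac_a^2\langle x^a,R_{-a}x^a\rangle .
\]
Jensen's inequality gives the first claim. The last sum is nonnegative, which gives the second. \done

\subsection{Proof of Theorem \ref{thm:poly}}

The polynomials below are defined for all $P$. By continuity, it suffices to prove the inequalities when $P$ has full support. Write $t=t(P)$ and $p=r+1$. Let $x^1,\dots,x^r$ be i.i.d.\ from $P$, and let $\E_a$ integrate out $x^a$.

\medskip\noindent\emph{Step 1: a bounded operator that is affine in $P$.}
For a symmetric function $\psi:\Omega^r\to\mathbb R$, define
\[
H\psi:=\frac1r\sum_{a=1}^r(\psi-\E_a\psi)+\sum_{a=1}^r\big\langle x^a,\,R_{-a}\E_a[\psi x^a]\big\rangle .
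\]
Then $H\psi$ is symmetric, and the matrix entries of $H$ are affine in $P$. Since $R_{-a}$ does not depend on $x^a$, the operator $H$ is self-adjoint in $L_2(P^r)$. Its quadratic form is $\E[\psi H\psi]=\mathcal E_1+\mathcal E_2$, where
\[
\mathcal E_1=\E(\psi-\E_r\psi)^2,\qquad
\mathcal E_2=r\,\E\big\langle\E_r[\psi x^r],\,R_{-r}\E_r[\psi x^r]\big\rangle .
\]
Both terms are nonnegative, and $\mathcal E_1\le\E\psi^2$.

To bound $\mathcal E_2$, take $r+1$ i.i.d.\ samples, and let $c_a$ be the value of $\psi$ at all of them except $x^a$. Use $x^r$ and $x^{r+1}$ as the integration variables in the two factors of $\mathcal E_2$. Exchangeability and Lemma \ref{lem:proj}, applied to the enlarged family, give
\[
\mathcal E_2=\frac{r}{r(r+1)}\,\E\sum_{a\ne b}c_ac_b\langle x^a,R_{-ab}x^b\rangle\le\frac4{r+1}\sum_{a=1}^{r+1}\E c_a^2=4\,\E\psi^2 .
\]
Thus the spectrum of $H/5$ lies in $[0,1]$. Let $\varrho$ be its spectral measure at the constant function $1$. This is a probability measure, and
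\begin{equation}\label{eq:specmean}
\int u\,d\varrho(u)=\frac r5\,\E\langle t,R_{-r}t\rangle\le\frac r5\|t\|_2^2 .
\end{equation}

\medskip\noindent\emph{Step 2: a vector controlled by the quadratic form.}
Define $V(\psi):=\sqrt r\,\E[\psi R_{-r}t]\in\mathbb R^L$. We have $\E[\psi R_{-r}t]=\E[(\E_r\psi)R_{-r}x^r]$. By symmetry,
\[
V(\psi)=\sqrt r\,\E\big[R_{-r}\E_r[\psi x^r]\big]-\frac1{\sqrt r}\,\E\sum_{a=1}^r(\psi-\E_a\psi)R_{-a}x^a .
\]
The first term has squared norm at most $\mathcal E_2$, because $R_{-r}^2\preceq R_{-r}$. The second has squared norm at most $4\mathcal E_1$, by Jensen's inequality and Lemma \ref{lem:proj}. Therefore
\begin{equation}\label{eq:V}
\|V(\psi)\|_2^2\le\big(\sqrt{\mathcal E_2}+2\sqrt{\mathcal E_1}\big)^2\le5\,\E[\psi H\psi].
\end{equation}

\medskip\noindent\emph{Step 3: the polynomials.}
Let $\phi_k$ be the polynomial of degree $k-1$ defined by
\[
\phi_k(\sin^2\vartheta)=\frac{\sin^2k\vartheta}{k\sin^2\vartheta}=\frac1k\sum_{a,b=1}^k\cos\big(2(a-b)\vartheta\big).
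\]
Since $\cos2j\vartheta\ge1-2j^2\sin^2\vartheta$, we have for $u\in[0,1]$
\begin{equation}\label{eq:fejer}
0\le\phi_k(u)\le\min\Big\{k,\frac1{ku}\Big\},\qquad\phi_k(u)\ge k\Big(1-\frac{(k^2-1)u}3\Big).
\end{equation}
From now on $k$ ranges over the powers of two $1,2,4,\dots$ that do not exceed $m$. Summing two geometric series gives
\[
\sum_ku\,\phi_k(u)^2\le\sum_k\min\{k^2u,(k^2u)^{-1}\}\le8/3 .
\]
Put $\psi_k=\phi_k(H/5)1$ and $V_k=V(\psi_k)$. By \eqref{eq:V},
\[
\sum_k\|V_k\|_2^2\le25\int\sum_ku\,\phi_k(u)^2\,d\varrho(u)\le200/3 .
\]

Let $\chi_i$ be $L$ divided by the size of the class of coordinate $i$ in the partition generated by $x^1,\dots,x^{r-1}$. Then $L^{-1}\sum_i\chi_i$ is the number of classes, which is at most $3^{r-1}$. Define
\[
Q_i(P):=52\Big(\sum_kV_{k,i}^2+1+3^{-r}\E\chi_i\Big).
\]
Each value of $\psi_k$ has degree at most $k-1$ in $P$. Hence $V_k$ has degree at most $k+r$, and $Q_i$ has degree at most $2(m+r)$. The construction commutes with permutations of the coordinates. The bounds above give \eqref{eq:Qsum} with $C_0=52\cdot68$.

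\medskip\noindent\emph{Step 4: proof of \eqref{eq:Qmain}.}
Given $P$, take the largest $k$ in our range with $(k^2-1)r\|t\|_2^2\le4$. The value $k=1$ always qualifies. By maximality, either $2k>m$ or $k\sqrt r\,\|t\|_2>1$. In both cases
\begin{equation}\label{eq:kchoice}
\frac1{k\sqrt r}\le2\Big(\frac1{m\sqrt r}+\|t\|_p\Big).
\end{equation}
By \eqref{eq:specmean} and \eqref{eq:fejer}, $\E\psi_k\ge k/2$ and $\E\psi_k^2\le k^2$.

Let $A$ be an independent uniformly random subset of $\{1,\dots,r-1\}$. Then
\[
V_{k,i}/\sqrt r=(\E\psi_k)\,t_i-\E\big[\psi_k\,(\Pi_At)_i\big].
\]
The class of $i$ under $A$ has at least $L/\chi_i$ elements. H\"older's inequality therefore gives $|(\Pi_At)_i|\le\chi_i^{1/p}\|t\|_p$. Since $p\ge2$ and $p>r$,
\[
\big(\E(\Pi_At)_i^2\big)^{1/2}\le(\E\chi_i)^{1/p}\|t\|_p\le3\,(1+3^{-r}\E\chi_i)^{1/2}\|t\|_p .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:kchoice},
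\[
|t_i|\le\Big(4|V_{k,i}|+6(1+3^{-r}\E\chi_i)^{1/2}\Big)\Big(\frac1{m\sqrt r}+\|t\|_p\Big).
\]
As $4^2+6^2=52$, the first factor is at most $\sqrt{Q_i(P)}$.

\medskip\noindent\emph{Step 5: the function $\Psi$.}
Multiply the monomials of $Q_1$ by powers of $\sum_xP(x)$ to obtain a homogeneous polynomial $\widetilde Q$ of degree $n$. Let $\Psi$ be its symmetric coefficient array. The polarization formula reads
\[
n!\,\Psi(x^1,\dots,x^n)=\sum_{A\subset\{1,\dots,n\}}(-1)^{n-|A|}\,\widetilde Q\Big(\sum_{a\in A}\delta_{x^a}\Big).
\]
By \eqref{eq:Qsum} and homogeneity, each summand has absolute value at most $n^nC_0L$. Hence $|\Psi|\le(2\ee)^nC_0L$. \done

\subsection{Proof of Theorem \ref{thm:upper}}

For $n\le3$ the claims are trivial, since $\rho\ge3^{-3/2}$. Let $n\ge4$, and assume that $\kappa:=K/(d+\ln(1/\delta))\ge(C/\alpha)^{3n}$.

\medskip\noindent\emph{Step 1: uniform convergence on the sources.}
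We use a standard consequence of symmetrization, the maximal inequality for finite classes and McDiarmid's inequality \cite{BBL}. None of these requires identical distributions. Let $Y_1,\dots,Y_J$ be independent. Let $\mathcal H$ be a countable class bounded by $B$, with at most $\mathcal N$ restrictions to any $J$ points. Then, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:uc}
\sup_{h\in\mathcal H}\Big|\frac1J\sum_j\big(h(Y_j)-\E h(Y_j)\big)\Big|\le CB\sqrt{\frac{\ln(4\mathcal N/\delta)}J}.
\end{equation}

Apply this to the $K$ batches and the functions
\[
{\bf z}\mapsto\Psi\big(\varepsilon({\bf f}(z_1)-\omega^1),\dots,\varepsilon({\bf f}(z_n)-\omega^n)\big),\qquad{\bf f}\in\cF^L,\quad\omega^a\in\{0,1\}^L,\quad\varepsilon=\pm1 .
\]
Here $B=(2\ee)^nC_0L$, and Sauer's lemma gives $\mathcal N\le2^{Ln+1}(\ee Kn/d)^{dL}$. Since $\ln y\le2\sqrt y$, the right side of \eqref{eq:uc} is at most $CB\sqrt{Ln}\,\kappa^{-1/4}$. We have $p\le n/2$ and so $L\le(121/\alpha)^{n/2}$. The deviation is therefore at most $1$ when the constant in the condition on $\kappa$ is large enough. On this event the true sources are admissible.

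Let ${\bf w}^*$ be uniform on $\alpha K$ relevant sources. Apply \eqref{eq:uc} to their $\alpha Kn$ samples and the class $\cF$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:oracle}
\sup_{f\in\cF}|\E^0_{{\bf w}^*}f-Tf|\le\Delta+C\alpha^{-1/2}\kappa^{-1/4}\le\Delta+n^{-3/2}.
\end{equation}
Fix source data for which both events hold, and put $M=K^{-1}\sum_kS_k^n$.

\medskip\noindent\emph{Step 2: the distribution $\widehat\pi$.}
Let $(S'_l)$ be admissible, with mixture $M'$. Let $P^{\bf f}_{kl}$ be the law of ${\bf f}(z)-{\bf f}(z')$ for independent $z\sim S_k$ and $z'\sim S'_l$. Then
\begin{equation}\label{eq:h}
h_{\bf f}(M,M')=\frac1{K^2}\sum_{k,l}Q_1(P^{\bf f}_{kl}),\qquad|h_{\bf f}(M,M')-h_{\bf f}(\widehat M,\widehat M)|\le2 .
\end{equation}
If $f_1,\dots,f_L$ are i.i.d.\ from any $\pi$, the permutation property and \eqref{eq:Qsum} give $\E Q_1(P^{\bf f}_{kl})\le C_0$. Taking $M'=M$ in \eqref{eq:h}, we obtain
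\begin{equation}\label{eq:avg}
\sum_f\pi(f)\,G(f,\pi)\le C_0+2\qquad\text{for every }\pi .
\end{equation}

We turn this average bound into a uniform one by Nash's fixed-point argument \cite{Nash}. Let $g_\pi(f)=(G(f,\pi)-C_0-2)_+$. By Brouwer's theorem, the continuous map $\pi\mapsto(\pi+g_\pi)/(1+\sum_fg_\pi(f))$ has a fixed point. There $g_\pi=\pi\sum_fg_\pi(f)$. If $g_\pi\ne0$, then $G(f,\pi)>C_0+2$ on the whole support of $\pi$, which contradicts \eqref{eq:avg}. Hence $g_\pi=0$, and
\begin{equation}\label{eq:design}
\max_{f\in\cF_0}G(f,\widehat\pi)\le C_0+2 .
\end{equation}

\medskip\noindent\emph{Step 3: from $L_p(\widehat\pi)$ to the uniform norm.}
Let $(v,\Delta')$ be a candidate, witnessed by $(S_l')$. Put $u(f)=Tf-v(f)$, $\overline\Delta=\Delta+\Delta'$ and $\eta=1/(m\sqrt r)$.

Fix $f_1\in\cF_0$, and draw $f_2,\dots,f_L$ from $\widehat\pi$. Independently, draw $k$ uniformly from $\alpha K$ relevant sources, and $l$ uniformly from $\alpha K$ indices for which $S'_l$ is within $\Delta'$ of $v$. Since $Q_1\ge0$, \eqref{eq:h} and \eqref{eq:design} give
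\[
\E Q_1(P^{\bf f}_{kl})\le(C_0+4)/\alpha^2\le(60/\alpha)^2 .
\]
The mean $t$ of $P^{\bf f}_{kl}$ satisfies $|t_j-u(f_j)|\le\overline\Delta$ for all $j$. Therefore
\[
\|t\|_p\le\overline\Delta+L^{-1/p}|u(f_1)|+Y,\qquad Y:=\Big(\frac1L\sum_{j\ge2}|u(f_j)|^p\Big)^{1/p},
\]
and $\E Y^2\le\|u\|^2_{L_p(\widehat\pi)}$. Take expectations in \eqref{eq:Qmain} with $i=1$ and use the Cauchy--Schwarz inequality:
\[
|u(f_1)|\le\overline\Delta+\frac{60}\alpha\Big(\eta+\overline\Delta+L^{-1/p}|u(f_1)|+\|u\|_{L_p(\widehat\pi)}\Big).
\]
Since $L^{-1/p}\le\alpha/120$, we conclude that
\begin{equation}\label{eq:normeq}
\max_{f\in\cF_0}|Tf-v(f)|\le\frac{122}\alpha\Big(\eta+\Delta+\Delta'+\|T-v\|_{L_p(\widehat\pi)}\Big).
\end{equation}

\medskip\noindent\emph{Step 4: the target sample.}
Let $Z=\|\widehat T-T\|_{L_p(\widehat\pi)}$. The pair $(T,\Delta)$ is a candidate, so $\widehat\Delta+\|\widehat v-T\|_{L_p(\widehat\pi)}\le\Delta+2Z$. By \eqref{eq:normeq},
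\[
X:=\max_{f\in\cF_0}|\widehat v(f)-Tf|\le\frac{122}\alpha(\eta+2\Delta+2Z).
\]
By \eqref{eq:oracle} and the choice of $\widehat{\bf w}$, both $\E^0_{{\bf w}^*}$ and $\E^0_{\widehat{\bf w}}$ are within $X+\Delta+n^{-3/2}$ of $\widehat v$ on $\cF_0$. Their difference at $f$ depends only on the values of $f$ at the source samples. It is therefore at most twice this amount on all of $\cF$. Using \eqref{eq:oracle} again,
\[
\sup_{f\in\cF}|\E^0_{\widehat{\bf w}}f-Tf|\le2X+3(\Delta+n^{-3/2}).
\]

The distribution $\widehat\pi$ is independent of the target sample. Jensen's and Hoeffding's inequalities give $(\E Z^q)^{1/q}\le C\sqrt{q/N_T}$ for all $q\ge p$. Taking $q=p+\ln(1/\delta)$, Markov's inequality gives $Z\le C\sqrt{q/N_T}$ with probability at least $1-\delta$.

Finally, $m\ge n/7$ and the choice of $r$ give $\eta\le C(n^{-3/2}+n^{-1/2}N_T^{-1/4})$. Also $p\le2+\sqrt{N_T}/n$, so $\sqrt{p/N_T}\le C\rho$. This proves the probability bound. For the expectation bound, take $\delta=n^{-3/2}$ in Step 1, which only changes the constant in the condition on $K$. Then use $\E Z\le C\sqrt{p/N_T}$ and the fact that the error never exceeds $1$. \done

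\subsection{Proof of Lemma \ref{lem:extra}}

The map $s(\zeta)=\frac{s_*+1}2-\frac{s_*-1}4(\zeta+\zeta^{-1})$ sends the open unit disc conformally onto the complement of $[1,s_*]$ in the Riemann sphere. It sends $0$ to $\infty$, and the unit circle onto $[1,s_*]$. The preimage of $-b_j$ is
\[
\zeta_j=\frac{1-y_j}{1+y_j},\qquad y_j=\sqrt{\frac{1+b_j}{s_*+b_j}}\le\sqrt{\frac{1+a}{s_*}}\le\frac12 .
\]
Let $B(\zeta)=\prod_j(\zeta_j-\zeta)/(1-\zeta_j\zeta)$. Then $\Phi(s(\zeta))B(\zeta)$ is holomorphic on the closed disc, and $|B|=1$ on the circle. The mean value property gives
\[
\Phi(\infty)\prod_j\zeta_j=\frac1{2\pi}\int_0^{2\pi}\Phi\big(s(\ee^{\mathrm i\vartheta})\big)\,\mathrm{Re}\,B(\ee^{\mathrm i\vartheta})\,d\vartheta .
\]
This defines $\lambda$, with $\|\lambda\|\le\prod_j\zeta_j^{-1}\le\prod_j\ee^{3y_j}$. \done

\subsection{Proof of Theorem \ref{thm:hide}}

Put $\Gamma=\ee^\beta/(1-\beta)$. We will construct priors $\nu_s$ and $\mu_{\sigma,s}$ for $s\in[1,s_*]$, and a signed measure $\lambda$ with $\int d\lambda=1$. Neither $\nu_s$ nor $\lambda$ will depend on $\sigma$. Writing $\Phi_\sigma(s):=\int P^n\,d\mu_{\sigma,s}(P)$, they will satisfy
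\begin{equation}\label{eq:three}
\mu_{\sigma,s}\le\Gamma\nu_s,\qquad\|\lambda\|\le\ee^\beta,\qquad\int\Phi_\sigma\,d\lambda=T_\sigma^n .
\end{equation}
Given these, let $\Lambda=\Gamma\|\lambda\|$ and
\begin{equation}\label{eq:mu}
\mu_\sigma:=\frac1\Lambda\Big(\delta_{T_\sigma}+\Gamma\int\nu_s\,d|\lambda|(s)-\int\mu_{\sigma,s}\,d\lambda(s)\Big).
\end{equation}
By the first two conditions, $\mu_\sigma$ is a probability measure with an atom of mass at least $1/\Lambda\ge1-3\beta$ at $T_\sigma$. By the third, its first and last terms cancel in $\int P^n\,d\mu_\sigma$. This proves the theorem, so it remains to establish \eqref{eq:three}.

\medskip\noindent\emph{Case $D\ge n$: Dirichlet priors.}
Let $\nu_s$ be the Dirichlet law on the $2D$ points with all parameters equal to $s/D$. Split the points into $Z^\pm=\{(i,\pm\sigma_i):i\le D\}$. By the aggregation property of the Dirichlet law, $P\sim\nu_s$ can be written as
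\[
P=\frac{1+\theta}2P^++\frac{1-\theta}2P^-,
\]
with $\theta$, $P^+$ and $P^-$ independent. Here $P^\pm$ is Dirichlet on $Z^\pm$ with parameters $s/D$, and $\theta$ has density proportional to $(1-\theta^2)^{s-1}$ on $(-1,1)$. Let $\mu_{\sigma,s}$ be the law obtained by replacing $\theta$ with $\widetilde\theta=\epsilon+(1-\beta)\theta$.

Suppose that $s_*\ge2$ and
\begin{equation}\label{eq:epscond}
\epsilon\le\beta/\sqrt{2s_*}.
\end{equation}
Write $\widetilde\theta=\beta(\epsilon/\beta)+(1-\beta)\theta$. Concavity gives
\[
\ln(1-\widetilde\theta^2)\ge\beta\ln(1-\epsilon^2/\beta^2)+(1-\beta)\ln(1-\theta^2)\ge-2\epsilon^2/\beta+\ln(1-\theta^2).
\]
For $1\le s\le s_*$, the density of $\mu_{\sigma,s}$ with respect to $\nu_s$ is therefore at most
\[
\sup_{|\theta|<1}\frac1{1-\beta}\Big(\frac{1-\theta^2}{1-\widetilde\theta^2}\Big)^{s-1}\le\frac{\ee^{2s_*\epsilon^2/\beta}}{1-\beta}\le\Gamma .
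\]

Let $(s)_j=s(s+1)\cdots(s+j-1)$. Consider a batch ${\bf z}$ with $j$ entries in $Z^+$, in which each point $z$ occurs $n_z$ times. The Dirichlet moment formula gives
\begin{equation}\label{eq:dir}
\Phi_\sigma(s)({\bf z})=2^{-n}\,\E\big[(1+\widetilde\theta)^j(1-\widetilde\theta)^{n-j}\big]\,\frac{\prod_z(s/D)_{n_z}}{(s)_j\,(s)_{n-j}} .
\end{equation}
The odd moments of $\theta$ vanish, and $\E\theta^{2i}=(1/2)_i/(s+1/2)_i$. Thus \eqref{eq:dir} is a rational function of $s$ with denominator $(s)_n^2(s+1/2)_n$. It tends to $T_\sigma^n({\bf z})$ as $s\to\infty$.

Apply Lemma \ref{lem:extra} with $J=3n$, $a=n$ and $s_*=162n^3/\beta^2$. It gives $\|\lambda\|\le\ee^\beta$ and the last condition in \eqref{eq:three}. Condition \eqref{eq:epscond} becomes $\epsilon\le\beta^2/(18n^{3/2})$, which holds by assumption. This is the only place where $D\ge n$ is used.

\medskip\noindent\emph{Case $D<n$: product priors.}
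Let $\xi_1,\dots,\xi_D$ be i.i.d.\ with density $\frac{15}{16}\ee^{-W}$ on $(-1,1)$, where $W(\xi)=-2\ln(1-\xi^2)$. Direct computation gives
\[
\E W'(\xi_i)=0,\qquad\E W'(\xi_i)^2=10,\qquad\E(1-|\xi_i|)^{-2}\le5,\qquad W''(\xi)\le4(1-|\xi|)^{-2}.
\]
Put $\Theta=\sqrt{15D/\beta}$. By Markov's inequality, the event
\[
\mathcal B_\sigma=\Big\{\Big(\sum_i\sigma_iW'(\xi_i)\Big)^2+\sum_i(1-|\xi_i|)^{-2}\le\Theta^2\Big\}
\]
has probability at least $1-\beta$. It is invariant under $\xi\mapsto-\xi$.

Let $s_*=9n^2/\beta^2$. Let $\nu_s$ be the law of $P_{\xi/\sqrt s}$, and let $\mu_{\sigma,s}$ be the law of $P_{\epsilon\sigma+\xi/\sqrt s}$ conditional on $\mathcal B_\sigma$. For $s\le s_*$, the number $\gamma=\epsilon\sqrt s$ satisfies $\gamma\Theta\le\beta/5$. On $\mathcal B_\sigma$ we have $1-|\xi_i|\ge1/\Theta\ge2\gamma$, so $\xi+\gamma\sigma\in(-1,1)^D$. Taylor's formula gives
\[
\sum_i\big(W(\xi_i+\gamma\sigma_i)-W(\xi_i)\big)\le\gamma\Theta+8\gamma^2\Theta^2\le\beta .
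\]
Hence $\mu_{\sigma,s}\le\Gamma\nu_s$.

Each entry of $\Phi_\sigma(s)$ is a polynomial of degree at most $n$ in $s^{-1/2}$, and it is even by the symmetry of $\mathcal B_\sigma$. So it is a polynomial in $1/s$, and $\Phi_\sigma(\infty)=T_\sigma^n$. Lemma \ref{lem:extra} with $J=n$ and $a=0$ completes \eqref{eq:three}. \done

\subsection{Proof of Theorem \ref{thm:lower}}

For $D\le d$, identify $\{1,\dots,D\}$ with a set shattered by $\mathcal G$. Let $\sigma^i$ denote $\sigma$ with its $i$-th sign reversed. We use the following form of Assouad's argument.

\begin{lemma}\label{lem:assouad}
Let $\epsilon\le\min\{1/2,\sqrt{D/N_T}/5\}$. Suppose that for each $\sigma$ there is a random tuple of sources with two properties:
\begin{enumerate}
\item[(a)] $(S_1,\dots,S_K,T_\sigma)\in\mathcal P(\alpha,\Delta)$ with probability at least $7/8$;
\item[(b)] the total variation distance between the laws of the source data under $\sigma$ and $\sigma^i$, averaged over $\sigma$ and $i$, is at most $1/4$.
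\end{enumerate}
Then $\Rexc\ge\epsilon/8$.
\end{lemma}

\noindent\emph{Proof.} The Kullback--Leibler divergence between $T_\sigma$ and $T_{\sigma^i}$ is at most $3\epsilon^2/D$. By Pinsker's inequality, the two laws of the target sample are within $1/4$ in total variation. The average distance between the laws of all the data is therefore at most $1/2$. For uniform $\sigma$ and $i$, any learner then has $\widehat g(i)\ne\sigma_i$ with probability at least $1/4$.

The excess risk equals $(\epsilon/D)\,\#\{i:\widehat g(i)\ne\sigma_i\}$. It is at most $\epsilon$, and its mean is at least $\epsilon/4$. Tuples outside the model contribute at most $\epsilon/8$ to this mean. \done

\medskip
Take $\beta=(1-\alpha)/24$, and draw the sources independently from the prior $\mu_\sigma$ of Theorem \ref{thm:hide}. The law of the source data does not depend on $\sigma$, so (b) holds. The expected number of sources different from $T_\sigma$ is at most $(1-\alpha)K/8$, so (a) follows from Markov's inequality. For every $\alpha<1$ and every $1\le D\le d$, we obtain
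\begin{equation}\label{eq:lowD}
\Rexc\ge c\,(1-\alpha)^3\min\bigg\{\sqrt{\frac D{N_T}},\ \frac1{n\sqrt{\min\{D,n\}}}\bigg\}.
\end{equation}

It suffices to prove the theorem separately for each term of $\Delta+\rho$.
\begin{itemize}
\item The term $n^{-3/2}$ follows from \eqref{eq:lowD} with $D=d$.
\item If $N_T\ge n^2$, take $D=\min\{d,\lfloor\sqrt{N_T}/n\rfloor\}$ in \eqref{eq:lowD}. This gives the term $n^{-1/2}N_T^{-1/4}$, which here is at least $N_T^{-1/2}$.
\item If $N_T<n^2$, then $\alpha\le1/2$, and $N_T^{-1/2}$ is the larger of these two terms. Use Lemma \ref{lem:assouad} with $D=1$ and $\epsilon=N_T^{-1/2}/5$. Let $\alpha K$ sources equal $P_\epsilon$ and the others equal $P_{-\epsilon}$, whatever $\sigma$ is.
\item For the term $\Delta$, use Lemma \ref{lem:assouad} with $D=d$ and $\epsilon=\min\{\Delta/2,\sqrt{d/N_T}/5\}$. Let every source equal $P_0$, and note that $D_{\cF}(P_0,T_\sigma)\le\epsilon$. \done
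\end{itemize}

\subsection{Proof of Theorem \ref{thm:K}}

Let $\ell=\lceil\ln(\ee+Kn/d)\rceil\ge2$. If $\ell>n/2$, the claim follows from \eqref{eq:lowD} with $D=d$. Otherwise set
\[
D=d,\qquad\beta=\frac{1-\alpha}{24},\qquad s_1=\frac{n^2}\ell\ge2n,\qquad\epsilon=\min\bigg\{\frac15\sqrt{\frac d{N_T}},\ \frac{\beta^2}{74\,n\sqrt\ell}\bigg\}.
\]
We use the Dirichlet priors above, and approximate $\Phi_\sigma$ by a polynomial in $1/s$.

Extend \eqref{eq:dir} to complex $s$ as a rational function, and let $|s|=s_1$. Fix the set of positions of the batch that lie in $Z^+$. Over all such batches, the absolute values of the last factor in \eqref{eq:dir} sum to at most
\[
\frac{(s_1)_j(s_1)_{n-j}}{|(s)_j(s)_{n-j}|}\le\Big(\frac{s_1+n}{s_1-n}\Big)^n\le\ee^{3\ell}.
\]
Expanding in powers of $\theta$, the expectation in \eqref{eq:dir} has absolute value at most
\[
(1+\epsilon)^n\sum_i\binom n{2i}\frac{(1/2)_i}{(s_1/2)^i}\le\ee\sum_i\frac1{i!}\Big(\frac{n^2}{2s_1}\Big)^i\le\ee^{\ell}.
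\]
There are $2^n$ sets of positions. Writing $|\cdot|_1$ for the sum of absolute values of the entries, we get $|\Phi_\sigma(s)|_1\le\ee^{4\ell}$ on this circle.

The function $\Phi_\sigma$ is holomorphic for $|s|\ge s_1$, including at $\infty$. By Cauchy's estimate, $\Phi_\sigma(s)=\sum_{j\ge0}A_js^{-j}$ with $A_0=T_\sigma^n$ and $|A_j|_1\le\ee^{4\ell}s_1^j$. For $s\ge3s_1$, truncating this series at $j=10\ell$ leaves an error of at most $\ee^{-6\ell}$.

Apply Lemma \ref{lem:extra} in the variable $s/(3s_1)$, with $J=10\ell$, $a=0$ and right endpoint $9J^2/\beta^2$. This gives a signed measure $\lambda$ on $[3s_1,s_*]$, where $s_*=2700n^2\ell/\beta^2$, such that
\[
\|\lambda\|\le\ee^\beta,\qquad\Big|T_\sigma^n-\int\Phi_\sigma\,d\lambda\Big|_1\le\|\lambda\|\,\ee^{-6\ell}.
\]
Condition \eqref{eq:epscond} holds. Hence \eqref{eq:mu} still defines a prior with an atom of mass at least $1-3\beta$ at $T_\sigma$. Sources drawn independently from it satisfy (a) of Lemma \ref{lem:assouad}.

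The law of one batch is $M_0+\Xi_\sigma$, where $M_0$ does not depend on $\sigma$ and
\[
\Xi_\sigma=\frac1\Lambda\Big(T_\sigma^n-\int\Phi_\sigma\,d\lambda\Big),\qquad|\Xi_\sigma|_1\le\ee^{-6\ell}.
\]
By \eqref{eq:dir}, $\Xi_\sigma$ and $\Xi_{\sigma^i}$ agree on batches that do not contain the input $i$. A batch contains at most $n$ of the $d$ inputs. The total variation distance for one batch, averaged over $\sigma$ and $i$, is therefore at most $(n/d)\ee^{-6\ell}$. For $K$ independent batches it is at most $(Kn/d)\ee^{-6\ell}\le\ee^{-5\ell}\le1/4$. Thus (b) holds, and $\Rexc\ge\epsilon/8$. \done

\end{document}
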